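# A Short Proof of the Sparsity Bounds for Optimal Aggregation of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained proof of the sparsity bounds of Koltchinskii, Martínez-Ramón and Posse for empirical risk minimization over the symmetric convex hull of $N\ge2$ bounded classifiers, with a Lipschitz and strongly convex loss. The excess risk bound is proved for every sample size $n$, and the coefficient bound for every $(n,N)\ne(1,2)$. The original statement omits these restrictions and is false without them. Both bounds follow, with explicit constants, from one exponential moment inequality, which we obtain by randomly sparsifying a quadratic process.

## 1 Introduction

The subject of this paper is convex aggregation (see [1]), in which $N$ given classifiers are combined with weights fitted to $n$ training examples. For a Lipschitz and strongly convex loss, Koltchinskii, Martínez-Ramón and Posse [2] stated that the excess risk of the empirical risk minimizer is controlled by the approximate sparsity of its own weights. They also bounded the $\ell_1$-distance from these weights to the optimal ones. Their proof, based on local Rademacher complexities [3], was deferred to a longer version, and we know of no published proof of the theorem as stated. Our goal is to prove it from first principles, outside two degenerate cases in which it fails.

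Our approach is to reduce the problem, by symmetrization and contraction, to a process that is *quadratic* in the weights. We then delete small weights at random and rescale the surviving ones. For a quadratic process the cost of doing so is exactly a variance, however nonsmooth the loss may be. One threshold handles all sparsity levels together with the non-sparse rate $\sqrt{\log N/n}$. No concentration inequality for suprema, chaining, peeling or fixed point equation is needed.

Previous work on related bounds has relied largely on those tools. Koltchinskii [4] obtained sparsity bounds for an entropy-penalized estimator with a smooth loss. Lecué [5] found the optimal non-sparse rate for the square loss, using Talagrand's inequality, peeling and two applications of Maurey's sampling argument [6]. Negative quadratic terms were used for localization by Liang, Rakhlin and Sridharan [7]. Exponential bounds for such processes were then obtained through an exponential Efron–Stein inequality in [8], and through peeling, chaining and Talagrand's inequality in [9]. The closest argument to ours is that of Lecué and Rigollet [10], who apply symmetrization and contraction inside a Laplace transform to analyze a different estimator, $Q$-aggregation.

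Our reduction to a quadratic process follows [7, 9, 10], and projecting onto sparse subspaces follows [7, 8]. Maurey's argument was used to interpolate between sparse and $\ell_1$ rates in [11]. The sampling rule below is familiar from gradient sparsification [12], and the capped $\ell_1$ measure of sparsity from [13]. What we add is Lemma 2, which combines these devices into a single bound, uniform over all weight vectors.

## 2 Optimal aggregation of classifiers

We keep the notation of [2]. The training examples $Z_i=(X_i,Y_i)$, $1\le i\le n$, are independent with common law $P$ on $S\times\{-1,1\}$, and $P_n$ is their empirical measure. Fix measurable functions $h_1,\dots,h_N:S\to[-1,1]$, and put
$$f_\lambda:=\sum_{j=1}^N\lambda_jh_j,\qquad U:=\{\lambda\in\mathbb R^N:\|\lambda\|_1\le1\}.$$
About the loss $\ell$ we assume only that, for some $0<\Lambda\le L$ and all $u,v\in[-1,1]$,
$$|\ell(u)-\ell(v)|\le L|u-v|,\qquad \frac{\ell(u)+\ell(v)}2-\ell\Big(\frac{u+v}2\Big)\ge\Lambda|u-v|^2.\tag{1}$$
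Write $(\ell\bullet f)(x,y):=\ell(yf(x))$. Let $\lambda^0$ be any minimizer of $P(\ell\bullet f_\lambda)$ over $U$, and let $\hat\lambda$ be any measurable minimizer of $P_n(\ell\bullet f_\lambda)$ over $U$. Set $f_0:=f_{\lambda^0}$ and $\hat f:=f_{\hat\lambda}$. The *excess $\ell$-risk* is
$$\mathcal E_\ell(\hat f):=P(\ell\bullet\hat f)-P(\ell\bullet f_0).$$

Sparsity always refers to the chosen coefficient vector. For $f=f_\lambda$, let
$$\Delta(f;d):=\min_{\operatorname{card}(J)=d}\ \sum_{j\notin J}|\lambda_j|,\qquad \beta_n(d):=\frac{d\log(Nn/d)}n,$$
$$d_n(f):=\min\big\{1\le d\le N:\ \Delta(f;d)\le\sqrt{\beta_n(d)}\big\}.$$
Linear independence of the classifiers is measured by the smallest $\gamma(d)\in[1,\infty]$ such that
$$\|\alpha\|_1\le\gamma(d)\|f_\alpha\|_{L_2(P)}$$
for all $\alpha$ with at most $d$ nonzero coordinates. This agrees with the definition in [2] for $d\le N$, and gives $\gamma(d)=\gamma(N)$ for $d>N$. The main theorem of [2], with explicit constants, reads as follows.

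**Theorem 1** *Assume (1), and let $N\ge2$ and $t>0$. Then*
$$\mathbb P\left\{\mathcal E_\ell(\hat f)\ge28\,\frac{L^2}\Lambda\left(\beta_n(d_n(\hat f))\wedge\sqrt{\frac{\log N}n}+\frac tn\right)\right\}\le e^{-t}.\tag{2}$$
*If also $(n,N)\ne(1,2)$, then, with $d:=d_n(\hat f)+d_n(f_0)$,*
$$\mathbb P\left\{\|\hat\lambda-\lambda^0\|_1\ge11\,\frac L\Lambda\,\gamma(d)\sqrt{\beta_n(d)+\frac tn}\right\}\le e^{-t}.\tag{3}$$

We derive it from a stronger inequality that is easier to prove. Define
$$\tau:=\sqrt{\frac{\log N}n},\qquad D(\lambda):=\sum_{j=1}^N\Big(\frac{|\lambda_j|}\tau\wedge1\Big).$$
Thus $D(\lambda)$ counts each weight above the threshold $\tau$ once, and each smaller weight fractionally.

**Theorem 2** *Assume (1), and let $N\ge2$. Then*
$$\mathbb E\exp\left\{\frac{n\Lambda}{4L^2}\,\mathcal E_\ell(\hat f)-2D(\hat\lambda)\log N\right\}\le6 .$$

The two restrictions in Theorem 1 are not written in [2], but no choice of constants removes them. Take $n=1$, $\ell(u)=e^{-u}$, independent random signs $X$ and $Y$, and $h_1\equiv1$. For $N=2$, add $h_2(x)=x$. In both cases $\lambda^0=0$ and $\|\hat\lambda\|_1=1$.

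- For $N=1$, the excess risk equals $\cosh1-1$, while the threshold in (2) tends to $0$ as $t\to0$.
- For $N=2$, we have $d=2$, $\beta_1(2)=0$ and $\gamma(2)=\sqrt2$, so the threshold in (3) tends to $0$ as $t\to0$.

The respective events therefore have probability one for small $t$.

Little is lost in these cases. For $N=1$, apply Theorem 2 to the pair $h_1,0$, with second coefficients zero. Together with (6) below, this shows that with probability at least $1-e^{-t}$,
$$\frac{2\Lambda}{\gamma(1)^2}\,|\hat\lambda_1-\lambda_1^0|^2\le\mathcal E_\ell(\hat f)<\frac{4L^2}{\Lambda}\,\frac{t+\log24}n .$$
For $(n,N)=(1,2)$, inequality (3) holds for $t\ge1$, simply because $\|\hat\lambda-\lambda^0\|_1\le2$.

## 3 Random sparsification and proofs of the bounds

Below, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is a vector of independent uniform signs, independent of the data, and $\|\cdot\|$ is the Euclidean norm. All suprema over $\lambda$ are of continuous functions, so they are measurable.

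The first lemma is a form of the Ledoux–Talagrand contraction principle [14, Theorem 4.12]. We include a proof for completeness.

**Lemma 1** *Let $a,\varphi_i,\psi_i$, $1\le i\le n$, be bounded real functions on $U$. Suppose that $|\varphi_i|\le|\psi_i|$ and $|\varphi_i(\lambda)-\varphi_i(\mu)|\le|\psi_i(\lambda)-\psi_i(\mu)|$ for all $i,\lambda,\mu$. Then*
$$\mathbb E\exp\sup_U\Big[a+\sum_i\varepsilon_i\varphi_i\Big]\le\mathbb E\exp\sup_U\Big[a+\sum_i\varepsilon_i\psi_i\Big].$$

**Proof.** Replace one $\varphi_i$ at a time, conditioning on the other signs and absorbing their terms into $a$. This reduces the claim to $n=1$. The two numbers $\sup(a\pm\varphi)$ have maximum and sum
$$M=\sup_\lambda\big[a(\lambda)+|\varphi(\lambda)|\big],\qquad s=\sup_{\lambda,\mu}\big[a(\lambda)+a(\mu)+|\varphi(\lambda)-\varphi(\mu)|\big].$$
Neither decreases when $\psi$ replaces $\varphi$. The expectation equals $(e^M+e^{s-M})/2$, which increases in $M$ for $M\ge s/2$, and increases in $s$. Raise $M$ first and then $s$. ∎

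The second lemma is the main step.

**Lemma 2** *Let $N\ge2$ and $v_0,v_1,\dots,v_N\in\mathbb R^n$, with $\|v_j\|^2\le n$ for $j\ge1$. Put*
$$v(\lambda):=\sum_{j=1}^N\lambda_jv_j-v_0,\qquad Q(\lambda):=\langle\varepsilon,v(\lambda)\rangle-\|v(\lambda)\|^2.$$
*Then*
$$\mathbb E\exp\sup_{\lambda\in\mathbb R^N}\big[Q(\lambda)-2D(\lambda)\log N\big]\le6 .$$

**Proof.** For $J\subset\{1,\dots,N\}$, let $\Pi_J$ be the orthogonal projection onto the span of $v_0$ and $\{v_j:j\in J\}$. If $\xi$ is supported in $J$, then
$$Q(\xi)=\langle\Pi_J\varepsilon,v(\xi)\rangle-\|v(\xi)\|^2\le\tfrac14\|\Pi_J\varepsilon\|^2 .\tag{4}$$

Fix $\varepsilon$ and $\lambda$. Form a random set $I$ by including each $j$ independently with probability $p_j:=(|\lambda_j|/\tau)\wedge1$. Let $\xi_j:=\lambda_j/p_j$ for $j\in I$, and $\xi_j:=0$ otherwise. Then
$$\mathbb E_I\xi=\lambda,\qquad \mathbb E_I\operatorname{card}(I)=D(\lambda),\qquad \operatorname{Var}\xi_j\le\tau^2p_j .$$
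For the last bound, note that either $\xi_j$ is constant, or $|\xi_j|$ equals $\tau$ with probability $p_j$ and $0$ otherwise. Since $Q$ is quadratic and the $\xi_j$ are independent,
$$Q(\lambda)-\mathbb E_IQ(\xi)=\sum_{j=1}^N\|v_j\|^2\operatorname{Var}\xi_j\le n\tau^2D(\lambda)=D(\lambda)\log N .$$
Combining this with (4) gives
$$Q(\lambda)-2D(\lambda)\log N\le\mathbb E_I\big[Q(\xi)-\operatorname{card}(I)\log N\big]\le\max_J\big[\tfrac14\|\Pi_J\varepsilon\|^2-\operatorname{card}(J)\log N\big].\tag{5}$$
The right side does not depend on $\lambda$.

We finish with the usual Gaussian linearization (as in [15]). Let $G$ be an independent standard Gaussian vector in $\mathbb R^n$. Integrating the second expression below over $G$ gives the first. Integrating it over $\varepsilon$, with $\cosh x\le e^{x^2/2}$, gives the inequality that follows it:
$$\mathbb Ee^{\|\Pi_J\varepsilon\|^2/4}=\mathbb Ee^{\langle\Pi_JG,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_JG\|^2/4}=2^{\operatorname{rank}(\Pi_J)/2}\le(\sqrt2)^{\operatorname{card}(J)+1}.$$
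Exponentiate (5) and bound the maximum by a sum. The expectation in the lemma is then at most
$$\sqrt2\sum_J\Big(\frac{\sqrt2}N\Big)^{\operatorname{card}(J)}=\sqrt2\Big(1+\frac{\sqrt2}N\Big)^N\le\sqrt2\,e^{\sqrt2}<6 .\qquad∎$$

**Proof of Theorem 2.** Normalize by setting
$$g_\lambda:=\frac\Lambda{L^2}(\ell\bullet f_\lambda-\ell\bullet f_0),\qquad u_\lambda:=\frac\Lambda L(f_\lambda-f_0),\qquad \pi(\lambda):=2D(\lambda)\log N .$$
The Lipschitz condition gives $|g_\lambda|\le|u_\lambda|$ and $|g_\lambda-g_\mu|\le|u_\lambda-u_\mu|$ pointwise, for $\lambda,\mu\in U$.

The midpoint $(\hat f+f_0)/2$ has risk at least that of $f_0$, and empirical risk at least that of $\hat f$. Integrating the convexity condition in (1) against $P$ and against $P_n$ therefore yields
$$Pg_{\hat\lambda}\ge2Pu_{\hat\lambda}^2,\qquad -P_ng_{\hat\lambda}\ge2P_nu_{\hat\lambda}^2 .\tag{6}$$
Hence $\frac12Pg_{\hat\lambda}\le(P-P_n)g_{\hat\lambda}-(P+P_n)u_{\hat\lambda}^2$. The exponent in the theorem is $W:=\frac n4Pg_{\hat\lambda}-\pi(\hat\lambda)$, so
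$$W\le\sup_{\lambda\in U}\Big\{\frac n2\big[(P-P_n)g_\lambda-(P+P_n)u_\lambda^2\big]-\pi(\lambda)\Big\}.$$

Let $Z_i'=(X_i',Y_i')$ be an independent copy of the sample. By Jensen's inequality, replacing $P$ with the empirical measure of this copy can only increase the exponential moment of the supremum. Exchanging $Z_i$ and $Z_i'$ whenever $\varepsilon_i=1$ preserves the joint law and leaves the quadratic terms unchanged. Thus
$$\mathbb Ee^W\le\mathbb E\exp\sup_{\lambda\in U}\Big\{\frac12\sum_i\Big[\varepsilon_i\big(g_\lambda(Z_i)-g_\lambda(Z_i')\big)-u_\lambda^2(X_i)-u_\lambda^2(X_i')\Big]-\pi(\lambda)\Big\}.$$
This supremum is at most $(V+V')/2$, where
$$V:=\sup_{\lambda\in U}\Big\{\sum_i\big[\varepsilon_ig_\lambda(Z_i)-u_\lambda^2(X_i)\big]-\pi(\lambda)\Big\}$$
and $V'$ is defined in the same way from $(-\varepsilon_i,Z_i')$. The variables $V$ and $V'$ have the same law, so convexity of the exponential gives $\mathbb Ee^W\le\mathbb Ee^V$.

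Now condition on the data. By Lemma 1, replacing $g_\lambda(Z_i)$ with $u_\lambda(X_i)$ in $V$ does not decrease its exponential moment. The expression under the supremum becomes $Q(\lambda)-2D(\lambda)\log N$, with
$$v_0=\frac\Lambda L\big(f_0(X_i)\big)_{i\le n},\qquad v_j=\frac\Lambda L\big(h_j(X_i)\big)_{i\le n}.$$
Since $\Lambda\le L$, we have $\|v_j\|^2\le n$. Lemma 2 gives $\mathbb Ee^W\le6$. ∎

**Proof of Theorem 1.** By Theorem 2 and Markov's inequality, with probability at least $1-e^{-t}$,
$$\mathcal E_\ell(\hat f)<\frac{4L^2}\Lambda\Big(2\tau^2D(\hat\lambda)+\frac{t+\log6}n\Big).\tag{7}$$
We work on this event, and the rest is deterministic. Write $\hat d:=d_n(\hat f)$ and $d_0:=d_n(f_0)$.

Both $\hat d$ and $d_0$ are at most $n\wedge N$. This is clear if $N\le n$. If $n<N$, it follows from
$$\Delta(f;n)\le\Delta(f;1)\le1-1/N\le\sqrt{\log N}=\sqrt{\beta_n(n)} .$$

*Excess risk.* Since $\hat d\le n$, we have $\beta_n(\hat d)\ge\hat d\tau^2\ge\tau^2$. The definition of $D$ then gives
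$$\tau^2D(\hat\lambda)\le\tau\|\hat\lambda\|_1\le\tau,\qquad \tau^2D(\hat\lambda)\le\hat d\tau^2+\tau\Delta(\hat f;\hat d)\le2\beta_n(\hat d).$$
Put $m:=\beta_n(\hat d)\wedge\tau$. Then $\tau^2D(\hat\lambda)\le2m$, and $m\ge\tau^2\wedge\tau\ge(\log2)/n$. As $\log6\le3\log2$, inequality (7) implies
$$\mathcal E_\ell(\hat f)<\frac{4L^2}\Lambda\Big(7m+\frac tn\Big),\tag{8}$$
which proves (2).

*Coefficients.* We first check that $d=\hat d+d_0\le\frac23nN$. If $n\vee N\ge3$, this follows from $d\le2(n\wedge N)$. The only other case allowed is $n=N=2$. There $\Delta(f;1)\le\frac12<\sqrt{\beta_2(1)}$, so $d=2$.

The function $x\log(1/x)$ increases on $(0,1/e]$, and on $[1/e,2/3]$ it lies between $1/4$ and $1/2$. Applying this at the points $x=k/(nN)$ gives $\beta_n(k)\le2\beta_n(d)$ for $1\le k\le d$.

Let $r:=\sqrt{\beta_n(d)+t/n}>0$. The first inequality in (6) says that $2\Lambda\|\hat f-f_0\|_{L_2(P)}^2\le\mathcal E_\ell(\hat f)$. Hence (8) gives
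$$\|\hat f-f_0\|_{L_2(P)}<\sqrt{28}\,\frac L\Lambda\,r .$$
Let $J$ be the union of two sets attaining $\Delta(\hat f;\hat d)$ and $\Delta(f_0;d_0)$. Write $\hat\lambda-\lambda^0=\alpha+\eta$, with $\alpha$ supported in $J$ and $\eta$ outside $J$. Then $\operatorname{card}(J)\le d$, and
$$\|f_\eta\|_{L_2(P)}\le\|\eta\|_1\le\sqrt{\beta_n(\hat d)}+\sqrt{\beta_n(d_0)}\le2\sqrt2\,r .$$
If $\gamma(d)=\infty$, the event in (3) does not occur. Otherwise, using $\gamma(d)\ge1$ and $L\ge\Lambda$,
$$\|\hat\lambda-\lambda^0\|_1\le\gamma(d)\big(\|\hat f-f_0\|_{L_2(P)}+\|\eta\|_1\big)+\|\eta\|_1<\big(\sqrt{28}+4\sqrt2\big)\frac L\Lambda\gamma(d)\,r .$$
Since $\sqrt{28}+4\sqrt2<11$, this proves (3). ∎

## 4 Future goals

Inequality (7) charges $(\log N)/n$ per large weight, in place of $\log(Nn/d)/n$, so it is somewhat sharper than (2). It does not recover the optimal logarithmic factor of [5] when $N$ is close to $\sqrt n$. It would be of interest to obtain that factor, together with adaptation to sparsity, from an equally short argument. Also, as in [2], the bounds involve the sparsity of the computed classifier, and we do not claim that it is sparse whenever $f_0$ is. A natural next step is to apply Lemma 2 to penalized procedures that enforce sparsity.
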